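# ε-OPTIMALITY FOR LIPSCHITZ MULTIOBJECTIVE FRACTIONAL PROGRAMS BY ONE MINIMIZATION OVER A BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the KKT-type conditions of Gupta, Shiraishi and Yokoyama for an ε-Pareto solution $\bar x$ of a locally Lipschitz multiobjective fractional program in $\mathbb R^n$. It uses no constraint qualification, no duality and no variational principle. When each inequality constraint has its own multiplier, the error in the conditions can be any number greater than $\max_i\varepsilon_i g_i(\bar x)$, where the $g_i$ are the denominators, and this threshold is sharp. The original statement, which has one common multiplier and an unspecified error, follows.

*2020 Mathematics Subject Classification.* Primary: 90C32; Secondary: 90C29, 90C46.
*Key words and phrases.* Fractional programming; ε-Pareto solutions; quadratic penalty; generalized gradients.

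## 1. Introduction

An approximate solution of a constrained problem need not satisfy the Karush-Kuhn-Tucker (KKT) conditions, even approximately. One can instead look for a nearby, almost feasible point at which they hold with a small error. For scalar problems, see Loridan [8] and Hamel [6].

Gupta, Shiraishi and Yokoyama [5, Theorem 4.1] gave such a result, without constraint qualification, for locally Lipschitz multiobjective fractional programs. Their proof is the only one we know. It bounds penalty parameters through one dual problem for each objective, transfers approximate Pareto optimality to a vector penalty function, and scalarizes by a weighted norm. It then applies Ekeland's principle [3] and estimates the constraint violation separately.

Here we replace these steps by the minimization of one function over a ball. A single observation about nested compact sets shows that the minimizer is both interior and almost feasible. Fermat's rule then gives the multipliers.

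The ingredients are classical. The removal of denominators goes back to Dinkelbach [2] and is also used in [5]. Minimizing a quadratic penalty over a ball is McShane's method [9]. Adding a multiple of the distance to an approximate solution is Hiriart-Urruty's finite-dimensional route to Ekeland's principle [7].

The closest argument is that of Tuyen, Yao and Wen [11, Theorem 3.1], which extends Giorgi, Jiménez and Novo [4]. It combines a maximum of objectives with a quadratic penalty, as we do. However, it treats exact local weak Pareto solutions, and it proceeds by proving that the penalized minimizers converge to the solution. We need no estimate of the penalty term and no convergence argument. For approximate solutions of interval-valued problems, Quan, An and Tuyen [10, Theorems 3.1 and 3.2] use a quadratic penalty and Ekeland's principle, without locating their point near a given solution. Zhang, Liu and Huang [12, Theorem 4.1] obtain an error proportional to $\max_i\varepsilon_i$ from Ekeland's principle under a constraint qualification.

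The statement in [5] puts no bound on the error $\tau$, although its proof names a value. Since the substance of the result lies in such a bound, we prove a quantitative theorem and deduce the printed one. The quantitative theorem gives each inequality constraint its own multiplier. This is necessary: with the common multiplier printed in [5], the value of $\tau$ named there can fail.

Section 2 fixes the notation and recalls the calculus rules. Section 3 contains the compactness argument. Section 4 derives the optimality conditions and compares them with [5].

## 2. Preliminaries

We study the problem

$$\text{(FP)}\qquad \text{Minimize}\quad\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)\quad\text{subject to } x\in S,$$

$$S=\{x\in C:\ h_j(x)\le 0,\ 1\le j\le m;\quad q_r(x)=0,\ 1\le r\le k\}.$$

Throughout, $C\subseteq\mathbb R^n$ is closed, the functions $f_i,g_i,h_j,q_r:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $g_i>0$ on $S$. The further assumption of [5] that $f_i$ and $-g_i$ are bounded below is not needed. We write $B$ for the closed Euclidean unit ball, $d_C$ for the distance to $C$, and $t^+=\max(t,0)$. The vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_p)$ has positive entries.

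**Definition 2.1.** Let $\bar x\in S$ and put $\bar v_i=f_i(\bar x)/g_i(\bar x)-\varepsilon_i$. The point $\bar x$ is an *ε-Pareto solution* of (FP) if no $x\in S$ satisfies $f_i(x)/g_i(x)\le\bar v_i$ for all $i$, with strict inequality for some $i$.

For a locally Lipschitz function $u$, Clarke's generalized gradient $\partial u(x)$ is the convex hull of the limits of gradients of $u$ at points tending to $x$. It is nonempty and compact, and it lies in $LB$ if $u$ is $L$-Lipschitz near $x$. We use four standard rules for locally Lipschitz functions [1, Section 2.3].

- **Fermat's rule.** If $x$ is a local minimizer of $u$, then $0\in\partial u(x)$.
- **Sum rule.** $\partial(\sum_i c_iu_i)(x)\subseteq\sum_i c_i\,\partial u_i(x)$ for finitely many real $c_i$.
- **Maximum rule.** Each element of $\partial(\max_{1\le i\le p}u_i)(x)$ lies in $\sum_i\lambda_i\,\partial u_i(x)$ for some $\lambda_i\ge0$ with $\sum_i\lambda_i=1$.
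- **Chain rule.** $\partial(\omega\circ u)(x)=\omega'(u(x))\,\partial u(x)$ if $\omega:\mathbb R\to\mathbb R$ is continuously differentiable.

## 3. Penalization near an ε-Pareto Solution

Given an ε-Pareto solution $\bar x$, put

$$\phi_i=f_i-\bar v_ig_i,\qquad F=\max_{1\le i\le p}\phi_i,\qquad e=F(\bar x)=\max_{1\le i\le p}\varepsilon_ig_i(\bar x).$$

The penalty

$$P=\sum_{j=1}^m(h_j^+)^2+\sum_{r=1}^kq_r^2+d_C$$

is locally Lipschitz and nonnegative, and it vanishes exactly on $S$.

**Proposition 3.1.** *Let $\bar x$ be an ε-Pareto solution of (FP), and let $\tau>e$ and $\delta>0$. For all sufficiently large $\eta>0$, the function*

$$\psi_\eta(x)=F(x)+\tau\|x-\bar x\|+\eta P(x)$$

*has a local minimizer in the open set*

$$U=\{x:\ \|x-\bar x\|<1,\ \ d_C(x)<\delta,\ \ h_j(x)<\delta\text{ and }|q_r(x)|<\delta\text{ for all }j,r\}.$$

*Proof.* First, $F\ge0$ on $S$. Indeed, if $x\in S$ and $F(x)<0$, division by $g_i(x)>0$ gives $f_i(x)/g_i(x)<\bar v_i$ for all $i$, contrary to Definition 2.1.

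The compact sets

$$K_\eta=\{x\in\bar x+B:\ \psi_\eta(x)\le e\}$$

shrink as $\eta$ grows. A point $x$ lying in all of them has $P(x)=0$. Hence $x\in S$ and $\tau\|x-\bar x\|\le e-F(x)\le e<\tau$, so $x\in U$. Thus the nested compact sets $K_\eta\setminus U$ have empty intersection, and therefore $K_\eta\subseteq U$ for all large $\eta$.

For such $\eta$, take a minimizer of $\psi_\eta$ over $\bar x+B$. It lies in $K_\eta$ because $\psi_\eta(\bar x)=e$. It therefore lies in the open subset $U$ of the ball, and so it is a local minimizer on $\mathbb R^n$. □

## 4. ε-Optimality Conditions

**Theorem 4.1.** *Let $\bar x$ be an ε-Pareto solution of (FP), and let $\tau>e=\max_i\varepsilon_ig_i(\bar x)$ and $\delta>0$. For every sufficiently large $\eta>0$ there are $x_\tau\in\mathbb R^n$, $\lambda\in\mathbb R^p$, $\mu\in\mathbb R^m$ and $s\in\mathbb R^k$ such that*

$$0\in\sum_{i=1}^p\lambda_i\,\partial(f_i-\bar v_ig_i)(x_\tau)+\sum_{j=1}^m\mu_j\,\partial h_j(x_\tau)+\sum_{r=1}^ks_r\,\partial q_r(x_\tau)+\eta\,\partial d_C(x_\tau)+\tau B\tag{4.1}$$

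*and, for all $i,j,r$,*

$$\|x_\tau-\bar x\|\le1,\qquad h_j(x_\tau)\le\delta,\qquad|q_r(x_\tau)|\le\delta,\qquad d_C(x_\tau)\le\delta,\tag{4.2}$$

$$\lambda_i\ge0,\qquad\sum_{i=1}^p\lambda_i=1,\qquad\mu_j\ge0.\tag{4.3}$$

*Proof.* Let $x_\tau\in U$ be the local minimizer from Proposition 3.1. Then (4.2) holds. Since $\|\cdot-\bar x\|$ is 1-Lipschitz, Fermat's rule and the sum rule give

$$0\in\partial F(x_\tau)+\eta\,\partial P(x_\tau)+\tau B.$$

Apply the maximum rule to $F$. Apply the sum and chain rules to $P$, with the continuously differentiable functions $(t^+)^2$ and $t^2$. This yields (4.1) and (4.3) with

$$\mu_j=2\eta\,h_j^+(x_\tau),\qquad s_r=2\eta\,q_r(x_\tau).\qquad\square$$

Part (a) of the next corollary is [5, Theorem 4.1]. The feasibility tolerance is written there as $\sqrt\varepsilon$, and the choice $\delta=\min_i\sqrt{\varepsilon_i}$ meets it in every component.

**Corollary 4.1.** *Let $\bar x$ be an ε-Pareto solution of (FP), and let $\delta>0$.*

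(a) *For some $\tau>0$, conditions (4.1)–(4.3) can be satisfied with $\eta>0$ and $\mu_1=\dots=\mu_m=\rho>0$.*

(b) *For every $\tau>e$, they can be satisfied with $\eta>0$ and all $\mu_j>0$. In particular, if $m\le1$, then (a) holds for every $\tau>e$.*

*Proof.* Apply Theorem 4.1 with some $\tau'>e$, and let $\xi_j\in\partial h_j(x_{\tau'})$ be the elements that realize (4.1). If each $\mu_j$ is replaced by a number $\rho_j$, the inclusion persists with radius $\tau'+\sum_j|\rho_j-\mu_j|\,\|\xi_j\|$. For (a), take all $\rho_j=1$. For (b), take $\tau'<\tau$ and $\rho_j=\mu_j+t$ with $t>0$ small. □

This completes the proof of the theorem of [5]. The rest of the section shows that nothing has been lost in the size of $\tau$.

**Remark 4.1.** Taken alone, part (a) also follows by choosing $x_\tau=\bar x$, any admissible multipliers, and $\tau$ large. The meaningful comparison is therefore with the value named in the proof in [5],

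$$\tau_0=\gamma+\sum_{i=1}^p\varepsilon_ig_i(\bar x),\qquad\gamma=\sum_{i=1}^p\Big(\inf_SF-w_i\Big),$$

where the dual values

$$w_i=\sup_{a\ge0,\ b\in\mathbb R^k,\ c\ge0}\ \inf_{\mathbb R^n}\Big(\phi_i+\sum_ja_jh_j+\sum_rb_rq_r+c\,d_C\Big)$$

are taken to be finite. Since $w_i\le\inf_S\phi_i\le\inf_SF$, we have $\gamma\ge0$. Hence $\tau_0>e$, and Theorem 4.1 applies with $\tau=\tau_0$, unless $p=1$ and $\gamma=0$. In that case the conclusion with $\tau_0$ can be false, by Example 4.2 below.

The exception comes from a normalization in [5]. The weights obtained there have sum less than 1, and they are rescaled to have sum 1 while the radius is left at $\tau_0$. Rescaling the radius as well gives a number greater than $\tau_0$, which Theorem 4.1 always covers.

Both of the following examples satisfy all the assumptions of [5].

**Example 4.1** (a common multiplier does not allow a small error). Let $n=1$, $p=2$, $C=\mathbb R$, and

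$$f_1=f_2=(x+2)^2,\qquad g_1=g_2=1,\qquad h_1=-x,\qquad h_2=x-1,\qquad q_1=0.$$

Then $S=[0,1]$, and $\bar x=0$ is an ε-Pareto solution for $\varepsilon=(t,t)$ with any $t>0$. Here $\phi_i=x^2+4x+t$. Since $\inf_SF=t$ and $\phi_i+4h_1\ge t$ on $\mathbb R$, we have $\gamma=0$ and $\tau_0=2t$.

If $\mu_1=\mu_2$, the constraint terms in (4.1) cancel, leaving $|2x_\tau+4|\le\tau$. As $|x_\tau|\le1$, this forces $\tau\ge2$, however small $t$ is.

**Example 4.2** (the value $\tau=e$ can fail). Let $n=2$, $p=1$, $C=\mathbb R^2$, write $x=(y,z)$, and put

$$f_1=(1+z^2)(1-y)^++z^2+2z,\qquad g_1=1,\qquad h_1=-1,\qquad q_1=z^2.$$

On $S=\{z=0\}$ we have $f_1=(1-y)^+$. So $\bar x=(0,0)$ is an ε-Pareto solution for $\varepsilon=1$, with $\bar v_1=0$ and $e=1$. For $b\ge0$ we have $f_1+bq_1\ge-1/(1+b)$. Hence $\gamma=0$ and $\tau_0=e$.

Conditions (4.1)–(4.3) with $\tau=1$ would require a vector of norm at most 1 in $\partial f_1(y,z)+s_1(0,2z)$, at some point of the closed unit disc. If $z\ne0$, then $y<1$, and every vector of this set has first coordinate $-(1+z^2)<-1$. If $z=0$, every vector of this set has second coordinate 2, because $\partial f_1/\partial z=2z(1-y)^++2z+2$ is continuous. So no such point exists.

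## Concluding remarks

Beyond the calculus rules of Section 2, the proof uses only the compactness of the ball. It is therefore finite-dimensional, as is the theorem of [5]. The duality term $\gamma$ does not enter the error, and the sum of the numbers $\varepsilon_ig_i(\bar x)$ is replaced by any number above their maximum.

The unit radius was kept only to match [5]. With a ball of radius $R>0$, the same proof gives Theorem 4.1 with $\|x_\tau-\bar x\|\le R$ whenever $\tau R>e$.

## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci., 13(1967), 492–498.

[3] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47(1974), 324–353.

[4] G. Giorgi, B. Jiménez and V. Novo, *Approximate Karush–Kuhn–Tucker condition in multiobjective optimization*, J. Optim. Theory Appl., 171(2016), 70–89.

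[5] P. Gupta, S. Shiraishi and K. Yokoyama, *ε-Optimality without constraint qualification for multiobjective fractional program*, J. Nonlinear Convex Anal., 6(2005), 347–357.

[6] A. Hamel, *An ε-Lagrange multiplier rule for a mathematical programming problem on Banach spaces*, Optimization, 49(2001), 137–149.

[7] J.-B. Hiriart-Urruty, *A short proof of the variational principle for approximate solutions of a minimization problem*, Amer. Math. Monthly, 90(1983), 206–207.

[8] P. Loridan, *Necessary conditions for ε-optimality*, Math. Prog. Study, 19(1982), 140–152.

[9] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80(1973), 922–925.

[10] V. H. Quan, D. T. V. An and N. V. Tuyen, *On approximate Pareto solutions in nonsmooth interval-valued multiobjective optimization with data uncertainty in constraints*, arXiv:2502.16276, 2025.

[11] N. V. Tuyen, J.-C. Yao and C.-F. Wen, *A note on approximate Karush–Kuhn–Tucker conditions in locally Lipschitz multiobjective optimization*, arXiv:1711.08551, 2017.

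[12] C.-L. Zhang, Y.-C. Liu and N.-J. Huang, *Approximate solutions in multiobjective interval-valued optimization problems: Existence theorems and optimality conditions*, arXiv:2502.12506, 2025.
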